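\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Strategyproof rules for nearly popular branchings\\ in vertex-weighted digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Popular branchings were proposed as a way to choose delegations in liquid democracy. They need not exist, and the algorithms that find them take the reported preferences at face value. We ask how close to popularity a rule can come if it must always return a branching and no vertex may profit from lying. Closeness is measured by the unpopularity factor, the largest ratio of votes by which another branching can win. For a random branching, the votes are counted in expectation.
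We consider digraphs on $n$ vertices with positive weights, in which each vertex has a total preorder on its incoming edges. Our main result is a randomized rule that is strategyproof for every outcome of its random choices and has a \emph{constant} unpopularity factor: at most $3$ for equal weights and at most $12$ for arbitrary weights. By comparison, random serial dictatorship has factor $\Omega(\log n)$ in the worst case. We also give a deterministic strategyproof rule with factor at most $\lfloor\log_2 n\rfloor$ for equal weights, which is best possible even without incentive constraints, and at most $(1+o(1))\log_2 n$ for arbitrary weights. Both rules run in polynomial time.
Two lower bounds complement these results. No strategyproof rule guarantees a constant smaller than $2$. If a vertex may prefer having no incoming edge to some of its edges, then no lottery over group strategyproof rules guarantees any constant.
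\end{abstract}

\section{Introduction}
\label{SECintro}

A solution of an allocation problem is \emph{popular} if it loses no majority vote against another solution. The notion goes back to G\"ardenfors \cite{gardenfors75}. For matchings with one-sided preferences, Abraham et al.\ \cite{abraham07} showed how to find a popular solution when there is one, and Mestre \cite{mestre14} did the same for voters with weights. Two relaxations deal with instances having no popular matching. McCutchen \cite{mccutchen08} defined the \emph{unpopularity factor}, the worst ratio of votes by which a solution is defeated. Kavitha, Mestre, and Nasre \cite{kmn11} considered lotteries and counted the votes in expectation.

Kavitha, Kir\'aly, Matuschke, Schlotter, and Schmidt-Kraepelin \cite{kavitha22} brought popularity to branchings. Here the voters are the vertices of a digraph, and each of them ranks its incoming edges. Besides an algorithm for finding a popular branching, they proved the following for $n$ vertices with equal weights and strict rankings \cite[Theorem 5 of the arXiv version]{kavitha22}. Some branching always has unpopularity factor at most $\lfloor\log_2 n\rfloor$, and for every $n$ there is an instance in which no branching does better.

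Natsui and Takazawa \cite{natsui21} introduced vertex weights into this model. Their algorithm finds a popular branching, if one exists, when the preferences are total preorders and the weights satisfy $w(s)+w(t)>w(u)$ for all vertices $s,t,u$. They asked about general weights, and about weighted versions of the results on the unpopularity factor. Since then, the existence problem has been solved for popular arborescences and their matroid generalization by Kavitha, Makino, Schlotter, and Yokoi \cite{kmsy25}. Iwamasa, Kobayashi, Mahara, and Takazawa \cite{ikmt26} solved it for arbitrary weights in a matroid model with strict rankings that includes branchings.

These algorithms assume that the true preferences are known. A rule is \emph{strategyproof} if no voter can profit from a false report. For matchings, strategyproofness conflicts with exact popularity. This was shown for lotteries by Aziz, Brandt, and Stursberg \cite{abs13} and by Brandt, Hofbauer, and Suderland \cite{bhs17}. Afacan and B\'o \cite{afacan20} determined the weights for which a deterministic strategyproof rule can return a popular matching whenever one exists, and equal weights are not among them. We are not aware of earlier work on the unpopularity factor of strategyproof rules for branchings.

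Our main result is that, for branchings, strategyproofness costs only a constant factor in popularity. The upper bounds below hold for every digraph and all total preorders. Put $\lambda=\lfloor\log_2 n\rfloor$.
\begin{itemize}
\item There is a randomized rule, strategyproof for every outcome of its random choices, whose lottery has unpopularity factor at most $3$ for equal weights and at most $12$ for arbitrary positive weights. Each branching that it can return has factor at most $\lambda+1$ and $2\lambda+8$, respectively (Theorem \ref{THMmain}).
\item There is a deterministic strategyproof rule with factor at most $\lambda$ for equal weights and at most $\lambda+2\sqrt{\lambda}+2$ for arbitrary positive weights (Theorem \ref{THMdet}). For strict rankings it is group strategyproof. Thus the optimal worst-case bound of \cite{kavitha22} can be attained truthfully, and it extends to all weights up to a lower-order term.
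\item No strategyproof rule guarantees a constant smaller than $2$, even for equal weights and strict rankings, and even if the guarantee is required only where a popular branching exists (Theorem \ref{THMtwo}).
\item If a vertex may rank having no incoming edge anywhere in its list, then every lottery over group strategyproof rules has worst-case factor $\Omega(\log\log n)$ along an infinite sequence of $n$ (Theorem \ref{THMgroup}).
\end{itemize}
The same arguments show that $2$ is exactly the best ratio with which a strategyproof rule can approximate the least total weight of the vertices that miss their first choice (Theorems \ref{THMfirst} and \ref{THMtwo}).

Both rules let the vertices choose one after another. This is the classical scheme of serial and sequential dictatorships \cite{as98,papai01}, with ties treated as by Svensson \cite{svensson94}. The new ingredient is the order of the turns. A uniformly random order is not good enough: a vertex that loses its first choice takes another edge, that edge blocks a later vertex, and the chain can involve about $\ln n$ vertices in expectation. In a branching, however, the chain can be cut without asking anybody. When a vertex loses its first choice, we postpone the current root of the tree that it joins. This root has not been consulted yet, so postponing it creates no incentive to lie. The analysis uses a laminar family with one set for each vertex. It resembles the dual certificates of \cite{kavitha22,natsui21}, but it may have many layers.

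In liquid democracy, an edge $(u,v)$ means that $v$ delegates to $u$, and $w(v)$ is the voting power of $v$. Rules that turn ranked delegations into a branching have been studied axiomatically in \cite{brill22,utke23}. Our randomized rule is one under which sincere ranking is always optimal. With equal voting powers, no competing delegation structure obtains more than three quarters of the expected votes cast in an election against it.

Section \ref{SECdef} gives the definitions. Section \ref{SECprop} develops the properties shared by all procedures in which the vertices choose in turn. Section \ref{SECalg} presents and analyzes the rules, and Section \ref{SEClower} proves the lower bounds.

\section{Definition of nearly popular and strategyproof rules}
\label{SECdef}

Let $G=(V_G,E_G)$ be a loopless digraph on $n\ge2$ vertices, and let $w(v)>0$ be the weight of $v\in V_G$. Following \cite{kavitha22,natsui21}, we add a root $r$ and work in $D=(V,E)$, where
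\[
V=V_G\cup\{r\},\qquad E=E_G\cup\{(r,v):v\in V_G\}.
\]
Let $m=|E|$. Branchings of $G$ correspond to spanning $r$-arborescences of $D$, which we simply call \emph{arborescences}. The set of edges entering $v$ is $\delta^-(v)$, and $A(v)$ is the edge of an arborescence $A$ in $\delta^-(v)$. The tail of $A(v)$ is the \emph{parent} of $v$. An edge \emph{enters} a set if its head is in the set and its tail is not. We often use the fact that an arborescence enters every nonempty subset of $V_G$.

Each $v\in V_G$ has a total preorder $\succsim_v$ on $\delta^-(v)$, with strict part $\succ_v$ and indifference relation $\sim_v$. Its most preferred edges are its \emph{first choices}. A \emph{profile} consists of one such preorder for each vertex. A profile is \emph{strict} if it has no ties, and \emph{standard} if $(r,v)$ is the unique worst edge of every $v$. The profiles in \cite{kavitha22,natsui21} are standard. Unless stated otherwise, we allow $(r,v)$ to have any rank, so that a vertex can declare edges unacceptable by placing them below $(r,v)$.

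For arborescences $A$ and $T$, let
\[
\phi(A,T)=\sum_{v:\,A(v)\succ_v T(v)}w(v).
\]
The \emph{unpopularity factor} $u(A)$ is the least $\alpha\ge0$ such that $\phi(T,A)\le\alpha\,\phi(A,T)$ for every arborescence $T$. Thus $A$ is popular if and only if $u(A)\le1$. For a random arborescence $A$, the unpopularity factor $\bar u(A)$ of its distribution is the least $\alpha\ge0$ such that
\begin{align}
\Ex\,\phi(T,A)\le\alpha\,\Ex\,\phi(A,T)
\end{align}
for every fixed arborescence $T$. Either factor is $\infty$ if no such $\alpha$ exists. An arborescence $A$ is \emph{Pareto optimal} if there is no $T$ with $\phi(T,A)>0=\phi(A,T)$.

The digraph and the weights are public. A \emph{rule} maps each reported profile to an arborescence, possibly at random. As in \cite{gibbard77}, a rule is \emph{strategyproof} if, for every profile, every vertex $v$, and every $e\in\delta^-(v)$, no false report by $v$ increases $\Pr[A(v)\succsim_v e]$. A \emph{lottery} over deterministic rules draws one of them independently of the profile. A lottery over deterministic strategyproof rules is called \emph{universally strategyproof}, and it is clearly strategyproof. A deterministic rule is \emph{group strategyproof} if no set of vertices can change its reports so that all members are weakly better off and some member is strictly better off. We use this last notion only for strict profiles and strict reports.

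\section{Properties of serial procedures}
\label{SECprop}

\subsection{Territories and supporters}

A \emph{serial procedure} serves the vertices of $V_G$ one at a time. It keeps the set $U$ of \emph{waiting} vertices and, for each served vertex $x$, an equivalence class $F_x\subseteq\delta^-(x)$ of $\sim_x$. Let $F$ be the union of these classes. Initially $U=V_G$ and $F=\emptyset$. We call the members of $U\cup\{r\}$ \emph{sources}. No edge of $F$ has a source as its head, and the procedure maintains the following invariant:
\begin{align}
\label{EQinv}
\text{every vertex is reachable from a source in $(V,F)$.}
\end{align}

The \emph{territory} $X(Z)$ of a nonempty set $Z\subseteq U$ is the set of vertices that are not reachable in $(V,F)$ from any source outside $Z$. We write $X(v)$ for $X(\{v\})$. For a strict profile, $F$ is a forest and $X(v)$ is the vertex set of the tree with root $v$. The definition and \eqref{EQinv} give the following facts.
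\begin{enumerate}
\item[(X1)] The sources in $X(Z)$ are exactly the members of $Z$.
\item[(X2)] No edge of $F$ enters $X(Z)$.
\item[(X3)] Every vertex of $X(Z)$ is reachable from $Z$, and disjoint sets have disjoint territories.
\end{enumerate}

For $v\in U$, an edge of $\delta^-(v)$ is \emph{available} if it enters $X(v)$. The edge $(r,v)$ is always available. To \emph{serve} $v$, we record $Y_v=X(v)$, let $F_v$ be the whole equivalence class of a most preferred available edge, and remove $v$ from $U$. The tail of an available edge is reachable from a source other than $v$, so \eqref{EQinv} is preserved. When $U=\emptyset$, the set $F$ contains an arborescence $A$, and the procedure returns it. Here and below, all unspecified choices are made according to fixed orders of $V$ and $E$.

\begin{lemma}
\label{LEMmono}
Consider two moments of a serial procedure, the second not earlier than the first, and use primes for the second. Let $u\in U$ and $\emptyset\ne Z\subseteq U'$. If $u\in X'(Z)$, then $X(u)\subseteq X'(Z)$.
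\end{lemma}
\begin{proof}
Suppose that $x\in X(u)\setminus X'(Z)$. Then $(V,F')$ has a path to $x$ from some $s\in(U'\cup\{r\})\setminus Z$. Let $s^*$ be the last vertex of this path in $U\cup\{r\}$. It exists because $s\in U\cup\{r\}$. The vertices after $s^*$ had been served by the first moment, so the part of the path from $s^*$ to $x$ lies in $F$. Since $x\in X(u)$, we have $s^*=u$. Hence $u$ is reachable from $s$ in $(V,F')$, contradicting $u\in X'(Z)$.
\end{proof}

In particular, the territory of a waiting vertex only grows, and its set of available edges only shrinks.

\begin{prop}
\label{PROPlaminar}
Every vertex of $Y_v\setminus\{v\}$ is served before $v$. If $u$ is served before $v$ and $Y_u\cap Y_v\neq\emptyset$, then $Y_u\subsetneq Y_v$.
\end{prop}
\begin{proof}
The first statement follows from (X1). For the second, a vertex of $Y_u\cap Y_v$ is reachable from $u$ by (X3). Then (X2), applied at the turn of $v$, gives $u\in Y_v$. Thus $Y_u\subseteq Y_v$ by Lemma \ref{LEMmono}, and $v\notin Y_u$ by (X1).
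\end{proof}

Let $T$ be an arborescence to be compared with the output $A$. We call $v$ a \emph{supporter} if $A(v)\succ_vT(v)$, and an \emph{objector} if $T(v)\succ_vA(v)$. The status of $v$ depends only on $F_v$, so it is settled when $v$ is served.

\begin{lemma}
\label{LEMentry}
The following statements hold for every arborescence $T$.
\begin{enumerate}
\item[(i)] If at some moment $T(x)$ enters $X(Z)$ and $x\notin Z$, then $x$ has already been served and is a supporter.
\item[(ii)] If $v$ is waiting and $T(v)$ is not available, then $X(v)\setminus\{v\}$ contains a served supporter. In particular, $Y_v\setminus\{v\}$ contains a supporter for every objector $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (X1), $x$ has been served, and $Y_x\subseteq X(Z)$ by Lemma \ref{LEMmono}. Hence $T(x)$ enters $Y_x$. It was therefore available at the turn of $x$, and $A(x)\succsim_xT(x)$. By (X2), $T(x)\notin F_x$, so the preference is strict.

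(ii) Some edge $T(x)$ enters $X(v)$, and $x\ne v$ by assumption. Now apply (i). If $v$ is an objector, then $T(v)$ is not available at its turn.
\end{proof}

\begin{prop}
\label{PROPsp}
The output of a serial procedure is Pareto optimal. If the next vertex to be served is always determined by the reports of the served vertices, then the procedure is strategyproof. If it is determined by $F$ alone, then the procedure is also group strategyproof on strict profiles.
\end{prop}
\begin{proof}
By Lemma \ref{LEMentry}(ii), there is no objector without a supporter. This is Pareto optimality.

Next take $T=A$, so that there are no supporters. By Lemma \ref{LEMentry}(i), the edge of $A$ entering $Y_v$ must be $A(v)$. Thus, whatever $v$ reports, it receives an edge that was available at its turn. The execution up to that turn does not depend on the report of $v$, and the true report yields a best available edge. This proves strategyproofness.

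Finally, suppose that false reports by a set of vertices change the outcome at a strict profile. At the first step where the two executions differ, the same vertex $v$ is served with the same available edges, but it takes different edges. So $v$ belongs to the set, and it is strictly worse off.
\end{proof}

\subsection{Weight groups and small territories}

Fix $\rho>1$. We split $V_G$ into \emph{groups} $V_1,\dots,V_h$ as follows. Let $W_j$ be the largest weight outside $V_1\cup\dots\cup V_{j-1}$, and let $V_j$ consist of the remaining vertices of weight greater than $W_j/\rho$. Then
\begin{align}
\label{EQgroups}
w(v)\le W_j<\rho\,w(v)\quad(v\in V_j),\qquad W_{j+1}\le W_j/\rho .
\end{align}
In this subsection we assume that the groups are served in the order $V_1,\dots,V_h$. A vertex $u\in V_j$ is \emph{served by size} if, at its turn, it minimizes $|X(u)|$ over $U\cap V_j$. The next lemma is a form of the familiar doubling argument for union by size.

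\begin{lemma}
\label{LEMdouble}
Let $u,v\in V_j$ and $u\in Y_v\setminus\{v\}$. If $u$ is served by size, then $|Y_v|\ge2|Y_u|$.
\end{lemma}
\begin{proof}
Immediately after $u$ is served, it is reachable from a source $s\neq u$. By (X2) at the turn of $v$, we have $s\in Y_v$. So $s\ne r$, and $s$ is served after $u$ and no later than $v$. This implies $s\in V_j$, and hence $|X(s)|\ge|X(u)|=|Y_u|$ at the turn of $u$. These two territories are disjoint, and both lie in $Y_v$ by Lemma \ref{LEMmono}.
\end{proof}

\begin{prop}
\label{PROPsize}
For every arborescence $T$, the objectors served by size have total weight at most
\[
\Bigl(\rho\lambda+\frac{\rho}{\rho-1}\Bigr)\phi(A,T).
\]
If all weights are equal, their total weight is at most $\lambda\,\phi(A,T)$.
\end{prop}
\begin{proof}
Using Lemma \ref{LEMentry}(ii), charge each such objector $v$ to a supporter in $Y_v\setminus\{v\}$. Let $v_1,\dots,v_q$ be the objectors charged to a supporter $x\in V_i$, in the order of service. They belong to $V_i\cup\dots\cup V_h$. By Proposition \ref{PROPlaminar}, $Y_{v_1}\subsetneq\dots\subsetneq Y_{v_q}$, and $|Y_{v_1}|\ge2$.

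If $v_\ell$ is in the same group as $v_{\ell-1}$, then $|Y_{v_\ell}|\ge2|Y_{v_{\ell-1}}|$ by Lemma \ref{LEMdouble}. This happens for at most $\lambda-1$ indices $\ell$. For equal weights there is only one group, and we obtain $q\le\lambda$. In general, the other objectors in the list belong to distinct groups. By \eqref{EQgroups},
\[
\sum_{\ell=1}^q w(v_\ell)\le(\lambda-1)W_i+\sum_{j\ge i}W_j
\le\Bigl(\lambda+\frac1{\rho-1}\Bigr)W_i
\le\Bigl(\rho\lambda+\frac{\rho}{\rho-1}\Bigr)w(x).
\]
Summing over the supporters completes the proof.
\end{proof}

\section{Strategyproof branching algorithms}
\label{SECalg}

\subsection{The deterministic rule}

Algorithm \ref{ALGdet} serves every vertex by size. Its running time is $O(mn)$, because all territories $X(v)$ can be recomputed in $O(m)$ time after each turn. To do this, propagate the names of the sources along $F$, letting each vertex accept at most two distinct names. Then $X(v)$ consists of the vertices whose only name is $v$.

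\begin{algorithm}[ht]
\caption{Deterministic rule}
\label{ALGdet}
\begin{algorithmic}[1]
\STATE form the groups with $\rho=1+1/\lceil\sqrt{\lambda}\,\rceil$; set $U=V_G$ and $F=\emptyset$
\FOR{$j=1,\dots,h$}
\WHILE{$U\cap V_j\ne\emptyset$}
\STATE serve a vertex $v\in U\cap V_j$ minimizing $|X(v)|$
\ENDWHILE
\ENDFOR
\RETURN an arborescence $A\subseteq F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{THMdet}
For total preorders and positive weights, Algorithm \ref{ALGdet} is strategyproof and returns an arborescence $A$ with $u(A)\le\lambda+2\sqrt\lambda+2$. If all weights are equal, then $u(A)\le\lambda$. On strict profiles, the algorithm is group strategyproof.
\end{theorem}
\begin{proof}
The next vertex is determined by $F$, so Proposition \ref{PROPsp} applies. The bounds follow from Proposition \ref{PROPsize}: with $c=\lceil\sqrt\lambda\,\rceil$,
\[
\rho\lambda+\frac{\rho}{\rho-1}=\lambda+\frac{\lambda}{c}+c+1\le\lambda+2\sqrt\lambda+2.\qedhere
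\]
\end{proof}

The lower bound of \cite{kavitha22} quoted in Section \ref{SECintro} shows that no deterministic rule guarantees a factor below $\lambda$.

\subsection{The randomized rule}

The obvious randomized rule is \emph{random serial dictatorship}, which serves the vertices in a uniformly random order. It does not achieve a constant factor. Take the complete digraph on $v_1,\dots,v_n$ with unit weights, and let every vertex rank its possible parents in the order $v_1,\dots,v_n,r$. Let $T$ consist of $(r,v_1)$ and the edges $(v_1,v_i)$ for $i\ge2$. Only $v_1$ can be a supporter. For $i\ge2$, the vertex $v_i$ is the last of $v_1,\dots,v_i$ to be served with probability $1/i$. In that case each of $v_1,\dots,v_{i-1}$ could have chosen $v_i$, and so has a parent in $\{v_1,\dots,v_i\}$. Then $v_i$ needs a parent outside this set and is an objector. Hence $\bar u(A)\ge\sum_{i=2}^n1/i\ge\ln n-1$.

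Our rule is Algorithm \ref{ALGrand}. It treats each group in two stages. The \emph{first stage} (Lines 4--8) follows a random order, but skips the members of a growing set $Q$. The \emph{second stage} (Lines 9--10) serves the skipped vertices by size. The running time is again $O(mn)$.

\begin{algorithm}[ht]
\caption{Randomized rule}
\label{ALGrand}
\begin{algorithmic}[1]
\STATE form the groups with $\rho=2$; set $U=V_G$ and $F=\emptyset$
\FOR{$j=1,\dots,h$}
\STATE record $X^0(v)=X(v)$ for all $v\in V_j$; set $Q=\emptyset$; draw a uniformly random order $\sigma_j$ of $V_j$, independently of the earlier orders
\FOR{each $v\in V_j$ in the order $\sigma_j$}
\IF{$v\notin Q$}
\STATE serve $v$
\IF{$v$ strictly prefers some edge of $\delta^-(v)$ entering $X^0(v)$ to the edges of $F_v$}
\STATE add to $Q$ the first source, in the fixed order of $V$, from which $v$ is reachable in $(V,F)$
\ENDIF
\ENDIF
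\ENDFOR
\WHILE{$U\cap V_j\ne\emptyset$}
\STATE serve a vertex $v\in U\cap V_j$ minimizing $|X(v)|$
\ENDWHILE
\ENDFOR
\RETURN an arborescence $A\subseteq F$
\end{algorithmic}
\end{algorithm}

We analyze one group $V_j$ at a time. Let $X^0(Z)$ denote territories at the start of the group. For $v\in V_j$, let $F^0_v$ be the class that $v$ would receive if it were served at that moment. A vertex served in the first stage is \emph{displaced} if the test in Line 7 succeeds. Since the set of available edges only shrinks, this is equivalent to $F_v\ne F_v^0$. It is also equivalent to no edge of $F_v^0$ being available at the turn of $v$.

Let $N_j$ be the number of displaced vertices in $V_j$. Each of them adds at most one vertex to $Q$, so
\begin{align}
\label{EQsecond}
\text{at most $N_j$ vertices of $V_j$ are served in the second stage.}
\end{align}
The next two lemmas show that one displacement never causes another within the group.

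\begin{lemma}
\label{LEMdisjoint}
If $v\in V_j$ is served in the first stage, then $Y_v\setminus\{v\}$ contains no displaced vertex of $V_j$. The sets $Y_v$ of the displaced vertices $v\in V_j$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Let $u\in V_j$ be displaced before the turn of $v$, and let $s$ be the source chosen for $u$ in Line 8. Since $s\in Q$, it remains a source throughout the first stage, and $s\neq v$. As $u$ is reachable from $s$, we have $u\notin Y_v$. The second statement now follows from Proposition \ref{PROPlaminar}.
\end{proof}

Let $F^0$ consist of the classes $F_x$ of the earlier groups and the classes $F^0_v$ for $v\in V_j$. A \emph{knot} is a nonempty set $C\cap V_j$, where $C$ is a strongly connected component of $(V,F^0)$ that no edge of $F^0$ enters. The knots are disjoint and do not depend on $\sigma_j$. For a strict profile with equal weights, they are the vertex sets of the cycles formed by the first choices.

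\begin{lemma}
\label{LEMknot}
The knots of $V_j$ have the following properties.
\begin{enumerate}
\item[(i)] Every knot $K$ has at least two vertices, and no edge of $F^0$ enters $X^0(K)$.
\item[(ii)] Every displaced vertex $v\in V_j$ lies in a knot. The other vertices of that knot are served before $v$ and are not displaced.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In this part, sources and territories refer to the start of the group. Let $K=C\cap V_j$. A source outside $V_j$ has no incoming edge in $F^0$ and forms a component by itself. So the sources in $C$ are exactly the members of $K$. Let $v\in K$. As $F^0_v$ contains an available edge, $v$ is reachable in $(V,F^0)$ from another source. That source lies in $C$, and hence $|K|\ge2$.

No vertex outside $C$ reaches $C$, so $C\subseteq X^0(K)$. By (X1) and (X2), an edge of $F^0$ entering $X^0(K)$ would have its head in $K$. Its tail would then lie in $C\subseteq X^0(K)$, which is impossible.

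(ii) By Lemma \ref{LEMdisjoint}, each $x\in Y_v\setminus\{v\}$ either belongs to an earlier group, or has been served in this stage without being displaced. In both cases $F_x=F^0\cap\delta^-(x)$. Moreover, no edge of $F_v^0$ enters $Y_v$, because $v$ is displaced. By (X2) and (X3), no edge of $F^0$ enters $Y_v$, and $v$ reaches all of $Y_v$ in $(V,F^0)$. Thus every vertex that reaches $v$ in $(V,F^0)$ lies in $Y_v$ and is reachable from $v$. Consequently, the strongly connected component of $v$ has no entering edge and is contained in $Y_v$. This proves the claim.
\end{proof}

Now fix an arborescence $T$. Let $S_j$ be the number of supporters in $V_j$, and let $S_{<j}=S_1+\dots+S_{j-1}$.

\begin{lemma}
\label{LEMfirst}
At most $2S_{<j}+S_j$ objectors are served in the first stage of $V_j$.
\end{lemma}
\begin{proof}
If such an objector $v$ is not displaced, then it prefers $T(v)$ to $F^0_v$, so $T(v)$ was unavailable at the start of the group. By Lemma \ref{LEMentry}(ii), $X^0(v)$ contains a supporter from an earlier group. These territories are disjoint, so there are at most $S_{<j}$ objectors of this kind.

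If $v$ is a displaced objector, then $Y_v$ contains a supporter from $V_1\cup\dots\cup V_j$. By Lemma \ref{LEMdisjoint}, there are at most $S_{<j}+S_j$ objectors of this kind.
\end{proof}

The randomness of the orders is used only in the following lemma.

\begin{lemma}
\label{LEMswap}
Fix $\sigma_1,\dots,\sigma_{j-1}$, and suppose that every knot of $V_j$ has at least $k\ge2$ vertices. Then, with expectations taken over $\sigma_j$,
\[
\Ex N_j\le S_{<j}+\frac{k}{k-1}\,\Ex S_j .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{LEMknot}(ii), $N_j$ is the number of knots containing a displaced vertex. For each knot $K$, fix a vertex $t_K$ such that $T(t_K)$ enters $X^0(K)$. These vertices are distinct by (X3). If $t_K\notin K$, then $t_K$ is a supporter from an earlier group by Lemma \ref{LEMentry}(i). There are at most $S_{<j}$ such knots.

Consider a knot $K$ with $t=t_K\in K$. Since $X^0(t)\subseteq X^0(K)$, the edge $T(t)$ is available at the start of the group. It is not in $F^0_t$ by Lemma \ref{LEMknot}(i), so $t$ strictly prefers $F^0_t$ to $T(t)$. Let $\mathcal{E}$ be the set of orders $\sigma_j$ under which $t$ is served in the first stage and is not displaced. Under each of these orders, $t$ is a supporter. By Lemma \ref{LEMknot}(ii),
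\begin{align}
\label{EQother}
\Pr[\text{a vertex of $K\setminus\{t\}$ is displaced}]\le\Pr[\mathcal E].
\end{align}

Next let $\sigma$ be an order under which $t$ is displaced. By Lemma \ref{LEMknot}(ii), $t$ is the last vertex of $K$ in $\sigma$. For $a\in K\setminus\{t\}$, let $\sigma^a$ be obtained by exchanging $a$ and $t$. The executions under $\sigma$ and $\sigma^a$ agree until they reach the position of $a$ in $\sigma$. At that moment $t\notin Q$, because under $\sigma$ it is served later in the first stage. Under $\sigma^a$, therefore, $t$ is served at that moment. Since $a$ is still waiting, Lemma \ref{LEMknot}(ii) shows that $t$ is not displaced. Thus $\sigma^a\in\mathcal E$. The map $(\sigma,a)\mapsto\sigma^a$ is injective, as $a$ is the last vertex of $K$ in $\sigma^a$. Hence
\begin{align}
\label{EQself}
(k-1)\Pr[\text{$t$ is displaced}]\le\Pr[\mathcal E].
\end{align}
By \eqref{EQother} and \eqref{EQself}, the probability that $K$ contains a displaced vertex is at most $k/(k-1)$ times the probability that $t_K$ is a supporter. Summing over the knots proves the lemma.
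\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{THMmain}
For total preorders and positive weights, Algorithm \ref{ALGrand} is universally strategyproof, and its output $A$ satisfies
\[
\bar u(A)\le12\qquad\text{and, in every execution,}\qquad u(A)\le2\lambda+8.
\]
If all weights are equal, then
\[
\bar u(A)\le3\qquad\text{and, in every execution,}\qquad u(A)\le\lambda+1.
\]
If all weights are equal and every knot has at least $k\geq 2$ vertices, then $\bar u(A)\le2+1/(k-1)$.
\end{theorem}
\begin{proof}
Fix the orders $\sigma_1,\dots,\sigma_h$. The report of a vertex is not read before that vertex is served. So the resulting deterministic rule is strategyproof by Proposition \ref{PROPsp}.

Let $T$ be an arborescence, and let $O_j$ be the number of objectors in $V_j$. By Lemma \ref{LEMfirst} and \eqref{EQsecond},
\[
O_j\le2S_{<j}+S_j+N_j .
\]
For equal weights there is one group, and Lemma \ref{LEMswap} gives $\Ex O_1\le(2+1/(k-1))\,\Ex S_1$. By Lemma \ref{LEMknot}(i), we may always take $k=2$. For arbitrary weights, this choice gives $\Ex O_j\le3\,\Ex[S_{<j}+S_j]$. Using \eqref{EQgroups} with $\rho=2$, we obtain
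\[
\Ex\,\phi(T,A)\le\sum_jW_j\,\Ex O_j
\le3\sum_i\Ex S_i\sum_{j\ge i}W_j
\le6\sum_iW_i\,\Ex S_i
\le12\,\Ex\,\phi(A,T).
\]

Finally, consider a single execution and any $T$. By Lemma \ref{LEMfirst}, the objectors served in the first stages have total weight at most
\[
\sum_jW_j(2S_{<j}+S_j)=\sum_iS_i\Bigl(W_i+2\sum_{j>i}W_j\Bigr)\le3\sum_iW_iS_i\le6\,\phi(A,T).
\]
For equal weights, the same lemma bounds their weight by $\phi(A,T)$. All other objectors are served by size. By Proposition \ref{PROPsize}, their weight is at most $(2\lambda+2)\phi(A,T)$ in general, and at most $\lambda\,\phi(A,T)$ for equal weights.
\end{proof}

\subsection{Two variants}

For equal weights, the constant $3$ can be lowered if the bound on $u(A)$ is given up.

\begin{prop}
\label{PROPln}
Suppose that all weights are equal, and modify Algorithm \ref{ALGrand} so that the second stage follows a new uniformly random order. The resulting rule is universally strategyproof and satisfies $\bar u(A)\le2+\ln2$.
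\end{prop}
\begin{proof}
The new order can be drawn in advance as an order of $V_G$, so Proposition \ref{PROPsp} applies. Fix $T$, write $S=S_1$, and let $q$ be the number of vertices left for the second stage. Lemmas \ref{LEMfirst} and \ref{LEMswap} do not depend on the order used in that stage. Hence the first stage has at most $S$ objectors, and $\Ex q\le2\,\Ex S$.

By Lemma \ref{LEMentry}(ii) and (X3), the number of waiting vertices $v$ with $T(v)$ unavailable is at most the number $S'\le S$ of supporters served so far. So when $i$ vertices are waiting in the second stage, the next one is an objector with conditional probability at most $\min\{1,S'/i\}$. Moreover,
\[
\sum_{i=1}^q\min\Bigl\{1,\frac Si\Bigr\}
\le\frac q2+\int_0^{2S}\Bigl(\min\Bigl\{1,\frac Sx\Bigr\}-\frac12\Bigr)dx=\frac q2+S\ln2 .
\]
The second stage therefore has at most $(1+\ln2)\,\Ex S$ objectors in expectation.
\end{proof}

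For an arborescence $A$, let $\mathrm{miss}(A)$ be the total weight of the vertices $v$ for which $A(v)$ is not a first choice.

\begin{theorem}
\label{THMfirst}
For total preorders and positive weights, there is a deterministic strategyproof rule whose output $A$ satisfies $\mathrm{miss}(A)\le2\,\mathrm{miss}(T)$ for every arborescence $T$.
\end{theorem}
\begin{proof}
Run Algorithm \ref{ALGrand} with the single group $V_1=V_G$, and let $\sigma_1$ be a fixed order of nonincreasing weight. This rule is strategyproof by Proposition \ref{PROPsp}. Lemmas \ref{LEMdisjoint} and \ref{LEMknot} remain valid, since they use neither \eqref{EQgroups} nor randomness. Here $F^0$ is the set of all first choices, and $X^0(K)=K$.

Every vertex that misses its first choice in $A$ is displaced or belongs to $Q$. A vertex of $Q\cap V_G$ is first put into $Q$ by an earlier displaced vertex, which is at least as heavy. So $\mathrm{miss}(A)$ is at most twice the weight of the displaced vertices. By Lemma \ref{LEMknot}(ii), these vertices lie in distinct knots, and each is a lightest vertex of its knot. On the other hand, $T$ enters every knot, and by Lemma \ref{LEMknot}(i) it does so by an edge that is not a first choice.
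\end{proof}

\section{Lower bounds}
\label{SEClower}

In this section, $G$ is the complete digraph with unit weights and all profiles are strict. We identify an incoming edge with its tail, so each vertex ranks its possible parents. A \emph{parent map} assigns to each $v\in V_G$ a vertex $p(v)\in V\setminus\{v\}$. It is \emph{unicyclic} if it has exactly one cycle, and then $C(p)$ is the vertex set of that cycle.

Suppose that the first choices form a unicyclic map $p$, and let $t\in C(p)$. Let $T_t$ be the arborescence in which $t$ has parent $r$ and every other vertex has its first choice. Only $t$ can prefer another arborescence to $T_t$, while every other vertex that misses its first choice prefers $T_t$. Hence every random arborescence $A$ satisfies
\begin{align}
\label{EQlower}
\bar u(A)\ge\sum_{v\ne t}\Pr[\text{$v$ misses its first choice in $A$}].
\end{align}

\subsection{Strategyproof rules}

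Let $\mathcal C$ be the set of unicyclic parent maps with values in $V_G$, and let $\mathcal C_\ell$ consist of those with $|C(p)|=\ell$. For $p\in\mathcal C$, let $P_p$ be the standard profile in which each $v$ ranks $p(v)$ first, then the other vertices of $V_G$ in the fixed order, and $r$ last.

At $P_p$, each $T_t$ with $t\in C(p)$ is popular. Indeed, if $t$ prefers another arborescence, then some other vertex has parent $r$ there and prefers $T_t$. Also, the minimum of $\mathrm{miss}$ at $P_p$ is $1$. For a given rule, let $M(p)$ denote the expected value of $\mathrm{miss}(A)$ at $P_p$.

The next lemma uses only one consequence of strategyproofness: a vertex has no influence on its own probability of having parent $r$. This is the impartiality condition familiar from peer selection \cite{alon11}.

\begin{lemma}
\label{LEMcount}
For every $k\ge2$ and $\eta>0$, the following holds for all sufficiently large $n$. If a rule is strategyproof on the strict standard profiles and $M(p)\le4$ for all $p\in\mathcal C$, then $M(p)\ge2-\eta$ for some $p\in\mathcal C_k$.
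\end{lemma}
\begin{proof}
Let $q_v(p)$ be the probability that $v$ has parent $r$ at $P_p$. Every report ranks $r$ last. So strategyproofness, applied in both directions, shows that $q_v(p)=q_v(p')$ whenever $p,p'\in\mathcal C$ differ only at $v$. Moreover, $\sum_vq_v(p)\le M(p)\le4$.

In every arborescence, some vertex of $C(p)$ misses its first choice, and some vertex has parent $r$. If no vertex of $C(p)$ has parent $r$, these two vertices are different. Therefore
\begin{align}
\label{EQM}
M(p)\ge2-\sum_{v\in C(p)}q_v(p).
\end{align}
We show by double counting that the last sum is small for some $p\in\mathcal C_k$.

By Cayley's formula, there are $\ell n^{n-\ell-1}$ spanning forests with $\ell$ prescribed roots. There are $n(n-1)\cdots(n-\ell+1)/\ell$ directed cycles of length $\ell\ge2$, so
\[
|\mathcal C_\ell|=n^{n-1}\prod_{i=1}^{\ell-1}\Bigl(1-\frac in\Bigr).
\]
Consequently, $|\mathcal C_k|=(1-o(1))n^{n-1}$ and
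\[
|\mathcal C|\le n^{n-1}\sum_{\ell\ge2}e^{-(\ell-1)^2/(2n)}\le2\sqrt n\,n^{n-1}.
\]
Put $d=\lceil\ln n\rceil$. The number of maps $V_G\to V_G$ in which some vertex has at least $d$ preimages is at most $n\binom nd n^{n-d}\le n^{n+1}/d!=o(n^{n-1})$. Let $\mathcal G$ consist of the maps in $\mathcal C_k$ in which every vertex has fewer than $d$ preimages. Then $|\mathcal G|\ge n^{n-1}/2$ for large $n$.

Consider the triples $(p,v,p')$ in which $p\in\mathcal G$, $v\in C(p)$, and $p'$ is a parent map with values in $V_G$ that agrees with $p$ outside $v$. Each pair $(p,v)$ lies in $n-1$ triples. In every triple $p'\in\mathcal C$, since following parents from any vertex leads to $v$.

Conversely, suppose that $(v,p')$ occurs in a triple. Then every vertex has fewer than $d$ preimages under $p'$ in $V_G\setminus\{v\}$. Starting from $p(v)$, the map $p'$ reaches $v$ for the first time after $k-1$ steps. Hence there are at most $d^{k-1}$ possibilities for $p(v)$, and so for $p$. Summing $q_v(p)=q_v(p')$ over the triples gives
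\[
(n-1)\sum_{p\in\mathcal G}\sum_{v\in C(p)}q_v(p)\le d^{k-1}\sum_{p'\in\mathcal C}\sum_{v\in V_G}q_v(p')\le4d^{k-1}|\mathcal C|.
\]
Thus some $p\in\mathcal G$ satisfies $\sum_{v\in C(p)}q_v(p)\le16d^{k-1}\sqrt n/(n-1)$. This bound tends to $0$, and \eqref{EQM} completes the proof.
\end{proof}

\begin{theorem}
\label{THMtwo}
For every $\varepsilon>0$, the following holds for all sufficiently large $n$. Consider the complete digraph with unit weights, and any rule that is strategyproof on the strict standard profiles.
\begin{enumerate}
\item[(i)] At some strict standard profile admitting a popular arborescence, $\bar u(A)\ge2-\varepsilon$.
\item[(ii)] At some strict standard profile, $\Ex\,\mathrm{miss}(A)\ge2-\varepsilon$, while $\min_T\mathrm{miss}(T)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $k\ge2$ and $0<\eta\le\varepsilon$ with $(1-1/k)(2-\eta)>2-\varepsilon$. If (i) fails, then averaging \eqref{EQlower} over $t\in C(p)$ gives
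\[
\Bigl(1-\frac1\ell\Bigr)M(p)\le2-\varepsilon\qquad(p\in\mathcal C_\ell,\ \ell\ge2).
\]
In particular, $M(p)\le4$ on $\mathcal C$. Lemma \ref{LEMcount} then contradicts this inequality for $\ell=k$. For (ii), either $M(p)>4$ for some $p\in\mathcal C$, or Lemma \ref{LEMcount} applies.
\end{proof}

\subsection{Lotteries over group strategyproof rules}

In Algorithm \ref{ALGrand}, a displaced vertex can affect the others at no cost to itself, by pretending that the edge it receives was its first choice. We show that every lottery with a constant factor must give some coalition an opportunity to gain. In this subsection, rules are defined on all strict profiles, so $r$ may have any rank.

We use the well-known monotonicity of a group strategyproof rule $R$ (see, e.g., \cite{papai00}):
\begin{quote}
(M) Let $A=R(P)$. Suppose that, for every $v$, each edge ranked above $A(v)$ in $P'$ is also ranked above $A(v)$ in $P$. Then $R(P')=A$.
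\end{quote}
To verify (M), change one report at a time. By strategyproofness, the vertex $v$ whose report changes keeps its edge. If the edge of another vertex $u$ changed, then $\{u,v\}$ could manipulate at one of the two profiles.

The next lemma shows that, as long as there is only one cycle, such a rule can be simulated by repeatedly breaking that cycle. The process is reminiscent of Wilson's cycle popping \cite{wilson96}, except that only one vertex of the cycle moves. The point is that this vertex depends only on the current parent map.

\begin{lemma}
\label{LEMpop}
Let $R$ be a group strategyproof rule with Pareto optimal outputs. There is a function $\pi$, assigning a vertex $\pi(p)\in C(p)$ to every unicyclic map $p$, with the following property. Given a strict profile $P$, let $p_1$ be the map of first choices. As long as $p_i$ is unicyclic, obtain $p_{i+1}$ by moving $z_i=\pi(p_i)$ to the next parent in its list. Then, whenever $p_i$ is unicyclic, $R(P)$ gives $z_i$ a parent worse than $p_i(z_i)$, and gives every other $v\in C(p_i)$ the parent $p_i(v)$.
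\end{lemma}
\begin{proof}
By Pareto optimality, no vertex receives a parent worse than $r$. For a unicyclic $p$, let $P^p$ be the profile in which each $v$ ranks $p(v)$ first, then $r$ unless $p(v)=r$, and then the rest in the fixed order. Let $\pi(p)$ be the first vertex $v\in C(p)$ that does not receive $p(v)$ in $R(P^p)$.

Say that a profile $P'$ \emph{follows} $p_i$ if, for each $v$, its list coincides with the list in $P$ from the top down to and including $p_i(v)$. We prove by induction on $i$ that
\begin{align}
\label{EQfollow}
\text{if $P'$ follows $p_i$, then $R(P')$ gives no $v$ a parent better than $p_i(v)$.}
\end{align}
This is trivial for $i=1$. Assume it for $i$, let $p=p_i$ be unicyclic, and let $P'$ follow $p$. Some vertex of $C(p)$ does not receive its parent under $p$ in $R(P')$. Let $z$ be any such vertex. By \eqref{EQfollow}, it receives a worse parent, and hence it ranks $r$ below $p(z)$.

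Obtain $P''$ from $P'$ by moving $r$ to the position immediately after $p(z)$ in the list of $z$. By strategyproofness, $z$ still receives a parent worse than $p(z)$, and this parent must be $r$. Let $A_z$ be the arborescence obtained from $p$ by giving $z$ the parent $r$. Since $P''$ follows $p$, every vertex weakly prefers $A_z$ to $R(P'')$. Pareto optimality gives $R(P'')=A_z$, and then (M) gives $R(P^p)=A_z$. Therefore $z=\pi(p)$.

We have shown that, at every profile following $p_i$, the vertex $z_i$ receives a parent worse than $p_i(z_i)$, and the other vertices of the cycle keep their parents. This applies to $P$ itself, which proves the assertion for $i$ and shows that $p_{i+1}$ is defined. It also proves \eqref{EQfollow} for $i+1$, because a profile following $p_{i+1}$ follows $p_i$.
\end{proof}

\begin{theorem}
\label{THMgroup}
Let $L\ge1$ be an integer and $n=2^{3^L-1}$. Consider the complete digraph with unit weights, and a lottery over rules that are group strategyproof on all strict profiles, with $r$ ranked anywhere. At some strict profile,
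\[
\bar u(A)\ge L-\tfrac12>\log_3\log_2n-\tfrac12 .
\]
\end{theorem}
\begin{proof}
We may assume that $\bar u(A)$ is finite at every profile. Then every rule $R$ of positive probability returns $T$ whenever the first choices form an arborescence $T$. Group strategyproofness, applied to the set of all vertices, now implies that the outputs of $R$ are Pareto optimal.

We construct a random profile whose first choices are unicyclic, together with a vertex $t$ on the cycle. The construction does not depend on $R$. We show that, under each $R$, at least $L-\frac12$ vertices other than $t$ miss their first choice in expectation. The theorem then follows from \eqref{EQlower} by averaging over $R$.

\emph{Blocks.} Let $V_G=\{1,\dots,n\}$ and $n_j=2^{3^j-1}$ for $0\le j\le L$. Divide $V_G$ into consecutive intervals of length $n_j$, the \emph{blocks of level $j$}. A block of level $j+1$ consists of $k_j=2^{2\cdot3^j}$ \emph{subblocks} of level $j$, which we order cyclically. The \emph{gate} $\gamma(B)$ of a subblock $B$ is the smallest vertex of the next subblock.

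The following experiment builds a random tree on a block $B$, whose root we call its \emph{leader}. A block of level $0$ is a single vertex, which is its leader. For a block $B$ of higher level, first build the trees of its subblocks independently. Next \emph{close} $B$, by giving the leader of each subblock $B'$ the parent $\gamma(B')$. This creates exactly one cycle, which passes through the smallest vertex of $B$. Finally, choose a uniformly random vertex of this cycle as the leader of $B$, and erase its parent. Whichever leader is chosen,
\begin{align}
\label{EQpath}
\text{the path from the smallest vertex of $B$ to its leader lies on this cycle.}
\end{align}

\emph{The profile.} Choose $t\in V_G$ uniformly at random, and let $\{t\}=B_0\subset B_1\subset\dots\subset B_L$ be the blocks containing it. For each $j<L$ and each subblock $B'\ne B_j$ of $B_{j+1}$, run the experiment on $B'$ independently and give its leader the parent $\gamma(B')$. Every $v\ne t$ now has a parent $p_1(v)$. Put $p_1(t)=\gamma(B_0)$. The lists begin as follows, and are completed in the fixed order:
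\begin{align*}
t&:\quad \gamma(B_0),\ \gamma(B_1),\ \dots,\ \gamma(B_{L-1}),\ r;\\
v\in B_j\setminus B_{j-1}&:\quad p_1(v),\ \gamma(B_j),\ \dots,\ \gamma(B_{L-1}),\ r\qquad(1\le j\le L).
\end{align*}
The entries of each list are distinct, since $p_1(v)\in B_j$ and $\gamma(B_i)\in B_{i+1}\setminus B_i$.

\emph{The execution.} Fix $R$, and let $\pi$, $p_j$, and $z_j$ be as in Lemma \ref{LEMpop}. We claim the following for $1\le j\le L$. On $B_j$, the map $p_j$ is the result of closing $B_j$ after $z_1,\dots,z_{j-1}$ have been chosen as the leaders of $B_1,\dots,B_{j-1}$. Outside $B_j$, it agrees with $p_1$. Following parents from any vertex outside $B_j$ leads into $B_j$, so such a map is unicyclic.

The claim holds for $j=1$. To pass from $j$ to $j+1$, it suffices to show that the next entry in the list of $z_j$ is $\gamma(B_j)$. This is clear if $j=1$ or $z_j\notin B_{j-1}$. Suppose that $j\ge2$ and $z_j\in B_{j-1}$. By \eqref{EQpath}, $C(p_j)\cap B_{j-1}\subseteq C(p_{j-1})$. By Lemma \ref{LEMpop}, every $v\in C(p_{j-1})\setminus\{z_{j-1}\}$ receives the parent $p_{j-1}(v)=p_j(v)$, and so differs from $z_j$. Hence $z_j=z_{j-1}$. Its current parent is $\gamma(B_{j-1})$, and its next entry is $\gamma(B_j)$, as required.

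For each $0\le j<L$ with $z_{j+1}\notin B_j$, the vertex $z_{j+1}$ lies in $B_{j+1}\setminus B_j$ and misses its first choice. These vertices are distinct and differ from $t$. It therefore remains to prove that
\begin{align}
\label{EQsum}
\sum_{j=0}^{L-1}\Pr[z_{j+1}\in B_j]\le\frac12 .
\end{align}

\emph{Comparison with random leaders.} Fix $j$. Define $\tilde p$ in the same way as $p_{j+1}$, except that the leaders of $B_1,\dots,B_j$ are chosen at random, as in the experiment. Then the trees on all subblocks of $B_{j+1}$ are produced by the same experiment. Given $B_{j+1}$, the map $\tilde p$ is thus independent of $t$, and
\[
\Pr[\pi(\tilde p)\in B_j]=1/k_j .
\]
Now condition on $t$ and on all choices made in constructing the profile. The random leaders coincide with $z_1,\dots,z_j$ with probability at least $1/(n_1\cdots n_j)$, and in that case $\tilde p=p_{j+1}$. Consequently,
\[
\Pr[z_{j+1}\in B_j]\le\frac{n_1\cdots n_j}{k_j}=2^{-(3^j+3)/2-j}\le2^{-2-j}.
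\]
This proves \eqref{EQsum}.
\end{proof}

\section{Conclusion}

For total preorders and arbitrary positive vertex weights, a universally strategyproof rule can choose a branching with a constant unpopularity factor in expectation. A deterministic strategyproof rule matches the best worst-case factor attainable by a single branching, exactly for equal weights and asymptotically for arbitrary weights.

Two gaps remain. The best constant for strategyproof rules lies between $2$ and $2+\ln2$ for equal weights, and between $2$ and $12$ in general. For lotteries over group strategyproof rules, our lower bound is of order $\log\log n$ and our upper bound is of order $\log n$. Our proofs use the transitivity of indifference and the presence of all edges $(r,v)$. They do not cover partial orders, or the arborescence model of \cite{kmsy25}, in which some vertices cannot be attached directly to the root.

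\end{document}
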